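# The Cube-Root Law of Network-Assist Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network can help a bandit learner by sending it control-plane signals. We determine how much regret a given number of signal bits can remove. Payoffs may vary arbitrarily over time, the network sees only past payoffs, and every bit is counted, including those carried by timing. With $K$ arms and $T$ slots, we prove that $\Theta(\log^3F)$ bits are necessary and sufficient to divide the unassisted regret $\sqrt{KT}$ by $F$, for every $F$ between $\ln K$ and the full-information limit. In particular, a total of $\Theta(\log^3K)$ bits, however long the horizon, gives a bandit learner the full-information regret $\Theta(\sqrt{T\log K})$. The same law holds for continuous arms. When the best arm changes $M$ times and $K$ is polynomial in $T$, the threshold is $\Theta((M+1)\log^3T)$ bits.

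## I. Introduction

Multi-armed bandits (MAB) are widely used to tune network protocols. An end host observes only the payoff of its own choice, so its worst-case regret is of order $\sqrt{KT}$ [2], [3]. If it could observe every arm, the regret would be of order $\sqrt{T\log K}$.

Dai, Wang, Ye and Lui [1] proposed helping the host with lightweight *network-assist* signals that report state changes and name promising subsets of arms. Their analysis takes these subsets as given and does not charge for the signals. This leaves the question behind their proposal: *when the network must itself work out which arms are promising, how much regret does a limited overhead remove?*

Two simple schemes give very different answers. A network that knows the future can name one of $O(F^2)$ groups of arms, which divides the regret by $F$ with $2\log_2F+O(1)$ bits. A network that knows only the past can run a full-information algorithm and dictate each change of arm. That takes order $\sqrt{T\log K}$ signals to reach the full-information rate [5], [6].

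We show that the true cost is of the order of the *cube* of the clairvoyant cost. Equivalently, $B$ bits reduce regret by a factor $2^{\Theta(B^{1/3})}$. This paper makes three contributions.

1. We give a protocol that divides regret by $F$ with $O(\log^3F)$ bits, independently of $T$. A single time stamp can exceed this budget, so the network signals only on a coarse schedule and the agent handles faster events itself.
2. We prove a matching lower bound for all protocols, whatever their signals mean.
3. We extend the results to continuous arm spaces and changing best arms. Both protocols tolerate signal delay at an additive cost.

## II. System Model and Problem Formulation

The arm space is either $[K]$, with $K\ge2$, or $[0,1]$. A *payoff table* $u_1,\dots,u_T$ of functions from arms to $[0,1]$ is fixed in advance. In the continuous case we require $|u_t(x)-u_t(x')|\le|x-x'|^\beta$ for a fixed $\beta\in(0,1]$. The table is otherwise arbitrary.

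The agent and the network share a random seed, independent of the table. In slot $t$, the agent plays $a_t$ and observes only $u_t(a_t)$. The network then observes $u_t$ and may send a signal, which is delayed by at most $C$ slots. The agent sends nothing. The network can reconstruct the agent's actions from the seed and the past payoffs whenever signals take effect at agreed times, as they do in our protocols.

The *transcript* lists all signals together with their sending slots. A protocol has **overhead** $B$ if its transcripts have a prefix-free binary encoding whose expected length is at most $B$ on every table. Timing and silence are therefore paid for.

Let $\Pi_M$ be the set of arm sequences with at most $M$ changes, and put $N=M+1\le T$. The regret of a protocol is

$$R=\sup_u\ \sup_{\pi\in\Pi_M}\ \mathbb E\sum_{t=1}^T\big(u_t(\pi_t)-u_t(a_t)\big).$$

We write $R^*(B)$ for the infimum of $R$ over protocols with overhead $B$. Protocols may depend on $T,K,M,C$. Unspecified constants are absolute, except that they may depend on $\beta$ for continuous arms.

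Our upper bounds also cover the piecewise-stationary payoffs of [1], by conditioning on the realized table.

## III. Algorithm Design

We first describe the Layered Network-Assist protocol (LNA) for discrete arms and $M=0$. It has layers $0,\dots,J$, and layer $j$ proposes a distribution $\mu^j_t$ over arms. Each layer removes a constant fraction of the regret of the layer below. Slow gains are found by the network and tested by the agent in *trials*. Fast gains are captured by a *reflex learner* that uses no signals.

Fix an integer $m$ with $\max\{2,\ln K\}\le m\le K$. Let $n=\lceil K/m\rceil+1$, and cover the arms by $m$ groups of $n-1$ arms each. Set

$$\kappa=1.001,\qquad J=\lceil6\log_\kappa m\rceil,\qquad h=\sqrt{\frac{Tn\ln n}{\ln m}}+4C+1,\qquad h_j=\kappa^{J-j}h .$$

Let $q_0,\dots,q_J$ be the probability vector with $q_j\propto\kappa^{-3(J-j)/2}$. Put $\theta=\kappa^{-J}/K$ and $V=4/(\theta q_0)$. Let $W\ge2$ be the least integer with

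$$W\ge72\,VT\ln(KW)/h^2. \tag{1}$$

Divide time into *windows* of $L=\lceil T/W\rceil$ slots, the last possibly shorter. Time $0$ and the ends of windows are *checkpoints*. Signals are sent only at checkpoints.

### A. Agent Algorithm

We use the following exponential-weights learner, a relative of implicit exploration [13]. An *option* is a distribution over arms that may change with time.

**Subroutine 1: EW$(\eta,q)$.** Start with the uniform distribution $p$ over the options. Each slot is a training slot with probability $q$. In a training slot, draw an option $i\sim p$, play an arm drawn from it, and observe the payoff $u$. Divide $p(i)$ by $1+\eta(1-u)/(qp(i))$ and renormalize.

**Scout.** Layer $0$ runs EW$(\eta_0,q_0)$ on the $K$ arms, with $\eta_0=\sqrt{q_0/(KT)}$. Its distribution is $\mu_t^0=p_t$.

**Guarded arms.** With $e_k$ the point mass on arm $k$, define

$$z_t(k)=\frac{\theta(1+1/T)^{1-t}}{p_t(k)},\qquad \nu_{t,k}=\frac{e_k+z_t(k)p_t}{1+z_t(k)} .$$

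The guarded arm $\nu_{t,k}$ behaves like arm $k$ unless the scout has almost abandoned $k$. Consequently, the scout's samples suffice to evaluate it.

**Reflex learner of layer $j\ge1$.** If $L\le h$, set $\varphi^j_t=\mu^{j-1}_t$. Otherwise, reset weights $y(k)=1/(KW)$ at the start of every window and propose

$$\varphi_t^j=\frac{\mu_t^{j-1}+\sum_ky(k)\nu_{t,k}}{1+\sum_ky(k)} .$$

After each slot, multiply $y(k)$ by $1+\lambda\hat\gamma_t(k)$, where $\lambda=3\ln(KW)/h$ and

$$\hat\gamma_t(k)=\mathbb I\{t\text{ trains the scout}\}\,\frac{\nu_{t,k}(a_t)-\mu_t^{j-1}(a_t)}{q_0p_t(a_t)}\,u_t(a_t).$$

**Trials of layer $j\ge1$.** Suppose the network opens group $g$ at checkpoint $s$ and closes it at $s'$. During the slots $(s+C,s'+C]$, the agent runs a fresh EW$(\eta_j,q_j/2)$ with $\eta_j=48\ln n/h_j$. Its $n$ options are $\mu^{j-1}_t$ and the guarded arms of $g$. Let $\psi_t^j$ be the resulting distribution over arms. Outside trials, let $\psi_t^j=\mu_t^{j-1}$.

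The proposal of layer $j$ is $\mu_t^j=(\varphi_t^j+\psi_t^j)/2$.

**Algorithm 1: LNA, agent side.** In each slot:

1. Draw a layer $j\sim(q_0,\dots,q_J)$.
2. If $j=0$, train the scout and update all reflex learners.
3. Otherwise, toss a fair coin. On heads, play from $\varphi_t^j$. On tails, play from $\psi_t^j$, and train the trial of layer $j$ if one is running.

### B. Network Algorithm

Define the lead of guarded arm $k$ over layer $j$ by

$$G_t^j(k)=\sum_{\tau\le t}\langle\nu_{\tau,k}-\mu_\tau^j,u_\tau\rangle .$$

**Algorithm 2: LNA, network side.** Run the following for each layer $j\ge1$, with independent randomness. Every group $g$ has a *mark* and a *rank* $r(g)$, both initially $0$. Let $S=\sum_g2^{r(g)}$.

1. At each checkpoint $t$, group $g$ *ticks* if $\max_{k\in g}G_t^{j-1}(k)$ exceeds its mark by at least $h_j$. Its mark then becomes this maximum, and its rank increases by one.
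2. Time is divided into *phases*. A phase that starts with $S=S^\circ$ ends at the first checkpoint with $S\ge4S^\circ$. At its start, draw $U$ uniformly from $(S^\circ,4S^\circ]$.
3. At the first checkpoint with $S\ge U$, choose one of the groups that just ticked, with probability proportional to its contribution to the increase of $S$. Unless the phase ends there, send OPEN$(j,g)$ for that group $g$.
4. Send CLOSE$(j)$ when the opened group next ticks or the phase ends, whichever comes first.

Each signal carries its checkpoint index.

## IV. Theoretical Analysis

### A. Performance Guarantee of LNA

**Theorem 1.** *For $M=0$, LNA has overhead $O(\log^3m)$ and regret*

$$O\left(\sqrt{T\,\frac Km\,\log\frac{2K}m\,\log m}+(C+1)\log m\right).$$

**Remark 1.** With $m=K$, the regret is $O(\sqrt{T\log K}+(C+1)\log K)$ and the overhead is $O(\log^3K)$. The three logarithms count the layers, the signals per layer and the bits per signal. The proof is in Appendix A.

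### B. Limit on All Protocols

**Theorem 2.** *Suppose signals have no delay. For $K$ arms with $NK\le T$,*

$$R^*(B)\ge c\max\Big\{\sqrt{NT\log K},\ \sqrt{NKT}\;2^{-13(B/N)^{1/3}}\Big\}.$$

*For continuous arms,*

$$R^*(B)\ge c\,N^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\,2^{-13(B/N)^{1/3}}.$$

**Remark 2.** The proof, in Appendix B, finds the same three factors. The agent must succeed at many payoff scales. At each scale it must find a good arm many times, and each find costs many bits.

### C. The Cube-Root Law

**Theorem 3.** *Let $M=C=0$. There is a constant $c>0$ such that the following hold.*

*(a) Let $T\ge K$, with $K$ sufficiently large. If $\ln K\le F\le c\sqrt{K/\ln K}$, the least overhead that achieves regret $\sqrt{KT}/F$ is $\Theta(\log^3F)$.*

*(b) For continuous arms, let $T$ be sufficiently large and $R_0=T^{(\beta+1)/(2\beta+1)}$. If $\ln T\le F\le cR_0/\sqrt{T\ln T}$, the least overhead that achieves regret $R_0/F$ is $\Theta(\log^3F)$.*

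**Remark 3.** By Theorem 2, the upper end of the range in (a) is, up to a constant, all that any amount of signaling can achieve. We do not determine the cost of factors $F<\ln K$. The proof is in Appendix C.

### D. Changing Best Arms

**Theorem 4.** *For $K$ arms, $T\ge2$ and any $M$, put $\Lambda=N\ln(KT)$. A variant of LNA has regret $O(\sqrt{T\Lambda}+(C+1)\Lambda)$ and overhead $O(\Lambda\log T\log(KT))$. For continuous arms, it has regret $O(\sqrt{NT\log T}+(C+1)N\log T)$ and overhead $O(N\log^3T)$.*

**Remark 4.** Let $C=0$ and $T^\epsilon\le K\le T/N$ for a fixed $\epsilon>0$. Then $O(N\log^3T)$ bits give the optimal full-information regret. By Theorem 2, $o(N\log^3T)$ bits improve on $\sqrt{NKT}$ by at most a factor $T^{o(1)}$. The proof is in Appendix D. In this variant the network enumerates $\Pi_M$, so we make no claim about its computational cost.

## V. Implications for Network Applications

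**Channel selection (discrete arms).** Suppose a base station measures all $K$ channels, while a user measures only the channel it occupies. By Theorem 1, $O(\log^3K)$ downlink bits over an entire session give the user the same order of regret as measuring every channel itself. No state detector or stationarity assumption is needed.

**Rate control (continuous arms).** Suppose a router can evaluate, after each slot, the payoff of every value of a sender's parameter. For $\beta=1$, Theorem 3 shows that $\Theta(\log^3T)$ bits reduce regret from order $T^{2/3}$ to $O(\sqrt{T\log T})$. This applies when the sender's choices do not affect later payoff functions, as for a small flow on a large link.

These are statements about orders of growth. Our constants are large, and we report no experiments.

## VI. Related Work

The model of delayed signals that name subsets of arms comes from [1]. Unassisted rates appear in [2], [3] for discrete arms, in [14] for continuous arms, and in [15] for an unknown number of changes. Side observations [16] and paid observations [17] interpolate between bandit and full feedback by supplying extra payoff samples. Shufaro et al. [18] relate Bayesian regret to the information an agent accumulates.

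The closest result is [7]. It shows that a full-information learner can achieve near-optimal regret while using only $O(\log^6T\log K(\log K+\log\log T)^2)$ distinct experts. The fact that a short list of arms can be chosen online is therefore not ours. Our results concern a learner with bandit feedback and count bits. They remove the horizon from the overhead, attain the exact order $\sqrt{T\log K}$, and give a matching lower bound along the trade-off.

Several ingredients have earlier sources. Selecting a contestant with probability exponential in its progress is due to Awerbuch et al. [8]. Improving a baseline in stages appears in [7] and in memory-bounded learning [9], [10], and [10] also groups experts. The reflex learner and the guarded arms adapt the technique of competing with experts at almost no loss against a baseline [11], [12]. Repeatedly halving a set of good arms is a classical lower-bound device for expert problems.

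## VII. Conclusion

For a network that sees only the past, dividing an agent's regret by $F$ costs $\Theta(\log^3F)$ bits throughout the range of Theorem 3. It remains open to determine the cost for $M\ge1$ when $\log K$ is much smaller than $\log T$, and for payoffs that react to the agent.

## Appendix

### A. Proof of Theorem 1

Fix the table. Let $\mathbb E_t$ denote expectation given all randomness used before slot $t$. The distributions $\nu_{t,k}$ and $\mu_t^j$ are determined by that randomness. Put

$$\Gamma_t^j=\max_kG_t^j(k),\qquad D_j=\mathbb E\max_{t\text{ checkpoint}}\Gamma_t^j .$$

By Ville's inequality, every nonnegative supermartingale with $Z_0=1$ satisfies

$$\mathbb E\ln\sup_tZ_t\le1. \tag{2}$$

**Lemma 1.** *Run EW$(\eta,q)$ on $n'$ options. Let $d_t(k)$ be the mean payoff of option $k$ minus the mean payoff of the learner's mixture in slot $t$. Then*

$$\mathbb E_t\big[p_t(k)/p_{t+1}(k)\big]\le1-\eta d_t(k)+n'\eta^2/q .$$

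*Proof.* Suppose option $i$ is trained, and put $x=\eta(1-u)/q$. For $k=i$, the ratio is $1-x+x/p_t(i)$. For $k\ne i$, it is

$$1-\frac{xp_t(i)}{p_t(i)+x}\le1-x+\frac{x^2}{p_t(i)} .$$

Option $i$ is trained with probability $qp_t(i)$, and the ratio is $1$ when there is no training. Averaging, with $x\le\eta/q$, gives the claim. ∎

**Lemma 2 (guarded arms).**

*(a) $\mathbb E\sum_t\big(u_t(k)-\langle\nu_{t,k},u_t\rangle\big)=O(h\ln m)$ for every $k$.*

*(b) $D_0=O(h_0\ln m)$.*

*(c) $\nu_{t,k}(a)\le4p_t(a)/\theta$ for all $t,k,a$.*

*Proof.* Fix $k$. Write $z_t=z_t(k)$, $d_t=u_t(k)-\langle p_t,u_t\rangle$ and $\eta'=\eta_0/(1+1/T)$. Since $K\eta_0^2/q_0=1/T$, Lemma 1 gives

$$\mathbb E_tz_{t+1}\le z_t(1-\eta'd_t). \tag{3}$$

We have $\ln K\le m$, $\sqrt{KT/m}=O(h\ln m)$ and $m^{3/2}\le\kappa^{J/4}$. Hence

$$\frac{\ln K}{\eta'}=O\big(\kappa^{3J/4}m\sqrt{KT}\big)=O(\kappa^Jh\ln m). \tag{4}$$

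(a) The summand equals $z_td_t/(1+z_t)$. By concavity and (3),

$$\mathbb E_t\ln(1+z_{t+1})\le\ln(1+z_t)-\eta'\frac{z_td_t}{1+z_t}.$$

The expected sum is therefore at most $z_1/\eta'=\kappa^{-J}/\eta'$. Now apply (4).

(b) The function $f(z)=z/(1+z)$ is concave and increasing. So (3) gives

$$\mathbb E_tf(z_{t+1})\le f(z_t)\Big(1-\frac{\eta'd_t}{1+z_t}\Big).$$

The increment of $G^0(k)$ in slot $t$ is $d_t/(1+z_t)$. Thus $\sum_kf(z_{t+1}(k))e^{\eta'G_t^0(k)}$ is a supermartingale with initial value at most $\theta K^2$. Since $z_t\ge\theta/e$, we always have $f(z_t)\ge\theta/4$. By (2), $D_0\le(1+\ln(4K^2))/\eta'$. Apply (4) again.

(c) The ratio $\nu_{t,k}(a)/p_t(a)$ is at most $1+1/(p_t(k)z_t)\le1+e/\theta\le4/\theta$. ∎

Now fix a layer $j\ge1$. Let $\gamma_t(k)=\langle\nu_{t,k}-\mu_t^{j-1},u_t\rangle$, and let $\gamma_w(k)$ be its sum over a window $w$. For a checkpoint $t$, define the accumulated excess

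$$X_t=\sum_{w\subseteq[1,t]}\Big(\max_k\gamma_w(k)-h\Big)^+$$

and the gains of the reflex learner and of the trials,

$$A_t=\sum_{\tau\le t}\langle\varphi^j_\tau-\mu_\tau^{j-1},u_\tau\rangle,\qquad A'_t=\sum_{\tau\le t}\langle\psi^j_\tau-\mu_\tau^{j-1},u_\tau\rangle .$$

Maxima over $t$ below range over checkpoints.

**Lemma 3 (fast gains).** $\mathbb E\max_t(X_t-A_t)\le h$.

*Proof.* If $L\le h$, then $X_t=A_t=0$. Otherwise $L\le2T/W$, and (1) gives

$$4\lambda^2VL\le\ln(KW),\qquad\lambda V\le\frac{h}{12L}<\frac12 .$$

By induction on the layer, $\mu^{j-1}_t$ is a mixture of $p_t$ and guarded arms. Lemma 2(c) then gives $|\hat\gamma_t(k)|\le V$, so the weights stay positive. Moreover,

$$\mathbb E_t\hat\gamma_t(k)=\gamma_t(k),\qquad \mathbb E_t\hat\gamma_t(k)^2\le V\,\mathbb E_t|\hat\gamma_t(k)|\le2V .$$

Put $\Phi=1+\sum_ky(k)$. The update in slot $t$ multiplies $\Phi$ by a factor with conditional mean $1+\lambda\langle\varphi_t^j-\mu_t^{j-1},u_t\rangle$. The product of these factors, times $e^{-\lambda A_t}$, is therefore a supermartingale $Z_t$ with $Z_0=1$. There are at most $W$ windows, and each starts with $\Phi=1+1/W$. Hence

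$$\lambda A_t\ge\sum_{w\subseteq[1,t]}\ln\Phi_w^{\rm end}-1-\ln\sup Z. \tag{5}$$

For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. It follows that

$$\mathbb E_t\frac{e^{\lambda\gamma_t(k)}}{1+\lambda\hat\gamma_t(k)}\le e^{4\lambda^2V}.$$

Thus $\Xi_{w,k}=e^{\lambda\gamma_w(k)}\big/\big((KW)^2y_w^{\rm end}(k)\big)$ has expectation at most $1$. Since $\lambda h=3\ln(KW)$,

$$\ln y_w^{\rm end}(k)=\lambda(\gamma_w(k)-h)-\ln\frac{\Xi_{w,k}}{KW}.$$

Using $\Phi\ge\max\{1,y(k)\}$ and $\ln x\le x$, we obtain

$$\ln\Phi_w^{\rm end}\ge\lambda\Big(\max_k\gamma_w(k)-h\Big)^+-\sum_k\frac{\Xi_{w,k}}{KW}.$$

Summed over all windows, the last term has expectation at most $1$. By (5) and (2), $\mathbb E\max_t(X_t-A_t)\le3/\lambda\le h$. ∎

Let $P_t$ be the number of phases completed by checkpoint $t$.

**Lemma 4 (counting phases).** *We have $\mathbb EP_T\le D_{j-1}/(2h_j)$, and at every checkpoint*

$$\Gamma_t^{j-1}\le X_t+6h_jP_t+h_j\big(2\log_2(4m)+1\big).$$

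*Proof.* After each checkpoint, the largest lead in a group is less than its mark plus $h_j$. During the next window, that lead grows by at most $h$ plus the window's excess. So a tick raises the mark by at least $h_j$, and by at most $2h_j$ plus the excess. Therefore

$$\max_{k\in g}G_t^{j-1}(k)\le(2r_t(g)+1)h_j+X_t,\qquad h_jr_T(g)\le\max_t\Gamma_t^{j-1}.$$

The sum $S$ starts at $m$ and at most doubles at a checkpoint. A completed phase thus multiplies it by a factor in $[4,8)$, and

$$4^{P_t}m\le S_t\le4\cdot8^{P_t}m .$$

Hence $2P_t\le\max_gr_t(g)\le3P_t+\log_2(4m)$. Both claims follow. ∎

**Lemma 5 (slow gains).** $\mathbb E\max_t(h_jP_t/24-A'_t)=O(h_j\ln m)$.

*Proof.* Call a completed phase *successful* if its opened group ticks again within the phase.

Condition on the entire trajectory $G^{j-1}$. It determines the ticks and phases of layer $j$. It is also independent of the network's random choices for layer $j$, because lower layers never use the slots of higher layers.

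Consider a completed phase that takes $S$ from $S^\circ$ to $S'\ge4S^\circ$. The last ticks of the groups in this phase contribute at most $S'/2$ to the increase. The other ticks therefore contribute at least $S'/2-S^\circ\ge S^\circ$. None of these occurs at the final checkpoint, so each is chosen with probability equal to its contribution divided by $3S^\circ$. Thus the phase succeeds with probability at least $1/3$, independently of the other phases.

Let $\sigma_i$ count the successes among the first $i$ completed phases. Since $e^{1/6}\big(\frac23+\frac1{3e}\big)<1$, the process $e^{i/6-\sigma_i}$ is a supermartingale. By (2), the variable $\zeta=\max_i(i/6-\sigma_i)$ satisfies $\mathbb E\zeta\le1$.

Now remove the conditioning. Suppose a trial has run for $\tau$ slots. Let $\varrho(i)$ be the accumulated advantage of option $i$ over the trial's mixture, and let $p$ be the trial's current distribution. Associate with the trial the quantity

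$$\frac1{n^2}\sum_i\frac{\exp\big(\eta_j\varrho(i)-2n\eta_j^2\tau/q_j\big)}{p(i)} .$$

It starts at $1$, and we freeze it when the trial ends. Trials of one layer are disjoint, so by Lemma 1 the product of these quantities is a supermartingale $Z'_t$. At most $P_t+1$ trials start by checkpoint $t$. Since $2\ln n/\eta_j=h_j/24$,

$$\sum_{\rm trials}\max_i\varrho(i)\le\frac{(P_t+1)h_j}{24}+\frac{\ln\sup Z'}{\eta_j}+\frac{2n\eta_jT}{q_j}. \tag{6}$$

Every trial has an option with zero advantage over $\mu^{j-1}$, namely $\mu^{j-1}$ itself. In a successful phase completed by time $t$, the trial corresponds to consecutive ticks $s<s'\le t$ of one group. The arm attaining that group's maximum at $s'$ gains at least $h_j$ over $\mu^{j-1}$ on $(s,s']$. The part of the trial executed by time $t$ differs from this interval in at most $2C$ slots. On that part, the arm's gain is at least $h_j-2C\ge h_j/2$.

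Hence $A'_t$ is at least $(h_j/2)(P_t/6-\zeta)$ minus the right side of (6). Finally,

$$\frac{2n\eta_jT}{q_j}\le\frac{96h^2\ln m}{q_jh_j}=O(h_j\ln m),$$

and (2) gives the claim. ∎

**Regret.** By construction, $\Gamma_t^j=\Gamma_t^{j-1}-(A_t+A_t')/2$. Lemma 4 gives

$$X_t+\frac{h_jP_t}{24}\ge\frac{\Gamma_t^{j-1}}{144}-O(h_j\ln m).$$

Together with Lemmas 3 and 5, this yields

$$D_j\le\tfrac{287}{288}D_{j-1}+O(h_j\ln m). \tag{7}$$

Since $\frac{287}{288}\kappa<1$, Lemma 2(b) and induction give $D_j=O(h_j\ln m)$, with a constant independent of $j$. The agent plays from $\sum_jq_j\mu_t^j$. By Lemma 2(a),

$$R\le O(h\ln m)+\sum_jq_jD_j=O\Big(h\ln m\sum_j\kappa^{-(J-j)/2}\Big)=O(h\ln m).$$

This is the stated regret bound.

**Overhead.** Layer $j$ sends at most $2(P_T+1)$ signals, which is $O(\log m)$ in expectation by Lemma 4. There are $J=O(\log m)$ layers.

We have $V/K=m^{O(1)}$ and $T/h^2=O(m\ln m/K)$. Since $\ln K\le m$, (1) gives $W=m^{O(1)}$. A signal and its checkpoint therefore fit in a record of $O(\log m)$ bits. Preceding each record by a $1$ and ending the list with a $0$ gives a prefix-free encoding of expected length $O(\log^3m)$. ∎

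### B. Proof of Theorem 2

We use a standard fact [4]: for $\tau\ge K\ge2$, the expected maximum of $K$ independent Binomial$(\tau,1/2)$ variables is at least $\tau/2+c\sqrt{\tau\log K}$. With independent fair-coin payoffs, every protocol earns $T/2$ in expectation. Applying the fact to $N$ consecutive segments gives $R^*(B)\ge c\sqrt{NT\log K}$.

Let $s$ be the least integer with $s^3>6(B/N+1)$. Since $7\cdot6^{1/3}<13$, it suffices to prove $R\ge c\,2^{-7s}\sqrt{NKT}$. If $K<2^{14s}$, this follows from the preceding paragraph. Assume $K\ge2^{14s}$.

**Step 1: The environment.** There are $s$ consecutive *levels*. Each level has $N$ *blocks*, and each block has $s$ *steps* of $\ell=\lfloor T/(Ns^2)\rfloor$ slots. A level thus lasts $T_0=Ns\ell\ge T/(2s)$ slots.

At the start of a block, each arm is independently *hot* with probability $\rho=2^{s+2}/K$. Between steps, each hot arm independently remains hot with probability $1/2$. Some arm stays hot throughout the block with probability at least $1-e^{-8}$.

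Put $\Delta_i=8^{i-2s}\sqrt{NK/T}$. Our assumptions give $\Delta_s\le1/8$ and $\ell\Delta_1^2\ge1$. Let $Y_t$ be independent and uniform on $[0,1]$, and set

$$u_t(a)=Y_t+\delta_t(a)Y_t(1-Y_t).$$

Here $\delta_t(a)=\Delta_i$ if $t$ is in level $i$ and $a$ is hot, and $\delta_t(a)=0$ otherwise. The mean payoff is $1/2+\delta_t(a)/6$.

Suppose, for a contradiction, that a protocol with overhead $B$ has $R\le T_0\Delta_1/24$.

**Step 2: The agent plays hot arms at every level.** Let $H_i$ count the slots of level $i$ in which it plays a hot arm. Consider the environment in which no arm is hot after level $i$. Neither party sees the future, so $\mathbb EH_i$ is the same there as in the full environment.

Compare the agent with a sequence that, in each block of level $i$, plays an arm that stays hot whenever one exists. This takes at most $M$ changes. Since $\sum_{i'<i}\Delta_{i'}\le\Delta_i/7$,

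$$6R\ge\Delta_i\big((1-e^{-8}-1/7)T_0-\mathbb EH_i\big).$$

Hence $\mathbb EH_i\ge T_0/2$ for all $i$. From now on we use the full environment.

**Step 3: It must find many hot arms.** For the analysis only, toss an independent coin with success probability $\Delta_i^2$ in each slot of level $i$. On success, the played arm becomes *tagged* for the rest of the block. A *find* occurs when an untagged hot arm becomes tagged.

Let $I_i$ count the finds in level $i$, and let $H_i'$ count the plays of untagged hot arms. Then $\mathbb EI_i=\Delta_i^2\,\mathbb EH_i'$.

Every tagged hot arm was found earlier in its block. After a find, the arm stays hot for at most $2\ell$ further slots in expectation, because later survival is independent of everything so far. Therefore

$$\mathbb EH_i\le(\Delta_i^{-2}+2\ell)\,\mathbb EI_i\le3\ell\,\mathbb EI_i .$$

With $I=\sum_iI_i$, we conclude that

$$\mathbb EI\ge Ns^2/6. \tag{8}$$

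**Step 4: Each find costs order $s$ bits.** For a run, define

$$\mathcal L=\prod_{t:\ a_t\text{ untagged when played}}\big(1+\delta_t(a_t)(1-2Y_t)\big),\qquad Z=e^{(s+1)I}\mathcal L .$$

Fix the seed and a transcript $\omega$. Feeding $\omega$ to the agent regardless of the table produces an unassisted algorithm. Let $\mathcal L_\omega$ and $Z_\omega$ be the values for its run. Each factor of $\mathcal L_\omega$ has conditional mean one, so $\mathcal L_\omega$ is the density of a probability measure $Q$. Under $Q$, the hot sets and the coins keep their original law.

The map $y\mapsto y+\delta y(1-y)$ is an increasing bijection of $[0,1]$ with derivative $1+\delta(1-2y)$. Hence, under $Q$, the payoff observed from an untagged arm is uniform given the past and all hot sets.

Consider the history consisting of the actions, observed payoffs and coins, together with each tagged arm's hot status throughout its block. This history determines the finds so far. Its likelihood under $Q$ does not involve the untagged arms of the current block, which therefore retain their prior law. So the conditional probability of a find in any slot is at most $\rho\Delta_s^2$, and

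$$\mathbb EZ_\omega=\mathbb E_Qe^{(s+1)I}\le\exp\big(e^{s+1}\rho\Delta_s^2T\big)=\exp\big(4e(e/32)^sN\big)\le e^N .$$

Let $\omega^*$ be the actual transcript, and let $|\omega|$ denote codeword length. The actual run coincides with the run for $\omega^*$. Kraft's inequality gives

$$\mathbb E\big[2^{-|\omega^*|}Z\big]\le\sum_\omega2^{-|\omega|}\,\mathbb EZ_\omega\le e^N .$$

Averaging over the seed and applying Jensen's inequality,

$$(s+1)\mathbb EI+\mathbb E\ln\mathcal L\le B\ln2+N .$$

In the actual run, $Y_t$ is independent of $a_t$, its tag and the hot sets. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathbb E\ln\mathcal L\ge-\sum_i\Delta_i^2\,\mathbb EH_i'=-\mathbb EI .$$

Thus $s\,\mathbb EI\le B+N$. With (8), this gives $s^3\le6(B/N+1)$, a contradiction. Therefore

$$R>T_0\Delta_1/24\ge2^{-7s}\sqrt{NKT}/6 .$$

**Continuous arms.** Divide $[0,1]$ into $K=\lfloor(T/N)^{1/(2\beta+1)}\rfloor$ equal cells. On a hot cell with center $x_0$, put $\delta_t(x)=\Delta_i(1-2K|x-x_0|)$. Since $\Delta_i\le K^{-\beta}/8$, every $u_t$ satisfies the smoothness condition.

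Steps 2–4 apply with cells in place of arms and with the comparator playing centers. For the agent's plays, they use only that $0\le\delta_t\le\Delta_i$ on hot cells and $\delta_t=0$ elsewhere.

If $K<2^{14s}$, instead let $u_t(x)$ equal $x$ or $1-x$ according to independent fair coins. This forces regret $\Omega(\sqrt{NT})$. In both cases $R\ge c\,2^{-7s}\sqrt{NKT}$, which is the claim. ∎

### C. Proof of Theorem 3

In both parts, Theorem 2 forces $2^{13B^{1/3}}=\Omega(F)$, and hence $B=\Omega(\log^3F)$.

For (a), apply Theorem 1 with $m=\min\{K,\lceil F^8\rceil\}$. The overhead is $O(\log^3F)$. If $m=K$, the regret is $O(\sqrt{T\ln K})$, which is at most $\sqrt{KT}/F$ when $c$ is small. Otherwise the regret is

$$O\big(\sqrt{KT\ln K}\,m^{-1/4}\big)=O\big(\sqrt{KT}\,F^{-3/2}\big),$$

which suffices for large $K$.

For (b), let $m=\min\{\lfloor T^{1/(2\beta)}\rfloor,\lceil F^{3(2\beta+1)/\beta}\rceil\}$. Run LNA on the centers of $K=\lceil(mT)^{1/(2\beta+1)}\rceil$ equal cells. For large $T$ we have $\max\{2,\ln K\}\le m\le K$. The overhead is $O(\log^3F)$, and discretization adds at most $TK^{-\beta}$ to the regret.

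If $m=\lfloor T^{1/(2\beta)}\rfloor$, then $K=O(m)$ and the regret is $O(\sqrt{T\ln T})$. Otherwise it is $O(R_0m^{-\beta/(2\beta+1)}\ln T)=O(R_0/F^2)$. Both are at most $R_0/F$ for small $c$ and large $T$. ∎

### D. Proof of Theorem 4

Modify LNA as follows.

- Replace the guarded arms by the sequences $\pi\in\Pi_M$, with $\nu_{t,\pi}=e_{\pi_t}$.
- Make each sequence its own group. Thus $n=2$ and $m=|\Pi_M|\le K(KT)^M\le e^\Lambda$.
- Let $\mu_t^0$ be a fixed arm, and let $J=\lceil\log_\kappa T\rceil$. Keep the formulas for $h,h_j,q_j,\eta_j$.
- Make every slot a checkpoint, and set $\varphi_t^j=\mu_t^{j-1}$.

Then $D_0\le T\le h_0$ and $X_t=A_t=0$. Lemmas 4 and 5 use only that the options are determined before each slot, so (7) still holds. As in Appendix A, the regret is

$$O(h\ln m)=O\big(\sqrt{T\Lambda}+(C+1)\Lambda\big),$$

and the expected number of signals is $O(J\ln m)=O(\Lambda\log T)$.

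It remains to open a sequence without transmitting all of it. Its rank, and whether it ticks at time $t$, depend only on $\pi_1,\dots,\pi_t$. Given this prefix, the sequence selected by Algorithm 2 is therefore uniform among its extensions in $\Pi_M$. The set of possible continuations depends only on $t$, $\pi_t$ and the number of changes already used.

The network samples the prefix and sends those three numbers together with the layer. Both parties then draw the same uniform continuation from a fresh part of the seed. The selected sequence has exactly the required law, and each signal takes $O(\log(KT))$ bits.

For continuous arms, use the centers of $K=\lceil T^{1/\beta}\rceil$ equal cells. Discretization adds at most $1$ to the regret. ∎
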